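# Spontaneous Sparsity of Mirror Descent in Attention: Token Selection Beyond the Reach of Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained by mirror descent (MD) with an $\ell_p$ potential, $p<2$, have been observed to develop sparser weights and to generalize better than those trained by gradient descent (GD). Existing theory describes the limiting direction of the weights once the tokens have been chosen. It does not say whether MD finds tokens that GD misses. We prove that it does, for a softmax attention head trained from standard Gaussian initialization.

First, for every $p\in(1,2)$, full-batch MD breaks the symmetry among the $d$ key coordinates by itself. Even when the labels are pure noise, exactly one weight jumps from size $d^{-1/2+o(1)}$ to size $d^{-o(1)}$, at an explicit time. Second, this instability lets MD learn hidden sparse token-selection rules from $d^{12}$ samples and $d^6$ gradient evaluations. These exponents depend neither on the sparsity nor on the number of moments that hide the rule. Third, for every constant $b$ there is such a rule on which GD, on any architecture with Gaussian input weights, is still at chance after $d^b$ gradient evaluations. In this comparison both methods receive the same sample and equally noisy gradients.

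## 1 Introduction

An attention layer (Vaswani et al., 2017) predicts well when it puts its weight on the right tokens. The optimizer decides which tokens receive that weight, because the training loss is nonconvex and has many attracting directions. For GD, Tarzanagh et al. (2023a,b) showed that a trajectory starting far enough along a locally optimal direction converges in direction to a max-margin token separator.

Julistiono, Ataee Tarzanagh, and Azizan (2026) proved the corresponding result for MD with potential $\frac1p\|\cdot\|_{p,p}^p$, an algorithm they call $\ell_p$-AttGD. Their experiments go further than their theorems. With $p=1.1$, MD produced sparser attention weights than GD, attended more to the decisive tokens, and reached higher test accuracy. A local convergence theorem cannot show that MD finds better tokens, since it assumes that the initialization has already selected them.

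### 1.1 Contributions

We analyze the earlier phase of training, in which the tokens are chosen.

**Spontaneous Condensation of $\ell_p$-AttGD.** Theorem 1 considers isotropic keys and random labels, so the distribution prefers no direction. We show that the empirical loss feeds each weight back to itself through all the other weights. For $p<2$ this feedback is superlinear, and one coordinate runs away at a sharp time. GD has no such transition.

**Selection of Hidden Tokens.** Theorem 2 considers tokens whose reliability depends on a sparse direction, in a way that is invisible to all moments of order below $\nu$. When the runaway coordinate lies in the support of that direction, the signal becomes visible and MD learns the rule. Polynomially many restarts suffice, and the exponents do not depend on $\nu$, the sparsity, or $p$. The algorithm is told nothing about sparsity.

**Separation from GD.** Theorem 3 shows that rotation-equivariant first-order methods fail on these tasks. MD succeeds by using the sampling fluctuations of the loss, so we allow the gradient noise in the lower bound to be far smaller than those fluctuations. The resulting gap between $p<2$ and $p=2$ exceeds every fixed polynomial (Corollary 1).

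### 1.2 Additional Related Work

**Implicit Bias of Mirror Descent.** Azizan et al. (2021) observed that the potential shapes the distribution of trained weights. Max-margin limits of MD are known for linear models (Sun et al., 2022), homogeneous networks (Jacobs and Montúfar, 2026), and attention (Julistiono et al., 2026). Vasudeva et al. (2024) proved global convergence of GD for attention with nearly orthogonal tokens. The sparsity studied here appears long before any margin is attained.

**Sparse Targets and Rotation Invariance.** Rotation-invariant learners are statistically suboptimal for sparse linear targets (Ng, 2004; Warmuth et al., 2024; Ghosh et al., 2026). These gaps are polynomial. For single-index models, the known efficient rotation-invariant methods need $d^{\Omega(\nu)}$ samples (Ben Arous et al., 2021; Damian et al., 2024; Barzilai and Shamir, 2026). Vural and Erdogdu (2024) and S. Chen et al. (2026) do better for sparse directions by building sparsity into the procedure, through pruning or weight perturbations. Our lower bound follows the equivariance argument of Abbe and Boix-Adserà (2022), with a Lindeberg replacement to handle empirical gradients.

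**Random Landscapes.** The closest precursor of Theorem 1 is static. Chen and Sen (2020) proved that near-maximizers of a Gaussian quadratic form on the $\ell_p$ sphere have a single spike when $p<2$. The feedback term we use is the Onsager reaction of dynamical mean-field theory (Mézard et al., 1987; Celentano et al., 2021), and we derive it by the leave-one-out method (Y. Chen et al., 2019). Mean-field limits describe typical coordinates. Here we must follow the most extreme coordinate through a blow-up.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf e_j$ for coordinate vectors, $\sigma$ for the softmax, and $Z$ for a standard normal variable. Limits are taken as $d\to\infty$. The letters $c,C$ denote positive constants independent of $d$.

**Single-head attention model.** In the model of Julistiono et al. (2026), keys $X\in\mathbb R^{T\times d}$ receive attention $\sigma(XWz)$. We fix the query $z=\mathbf e_1$, as for a classification token, so only the first column $w$ of $W$ is trained. As in Tarzanagh et al. (2023a), the values $v\in\mathbb R^T$ are not tied to the keys. The output is $v^\top\sigma(Xw)$.

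**Definition 1 (Hidden-Reliability Task).** Fix a unit vector $u$ and a function $g:\mathbb R\to[-1,1]$. The label $y$ is a uniform sign. Independently of $y$, the pairs $(x_\tau,\gamma_\tau)$, $\tau\le T$, are i.i.d. with
$$x_\tau\sim N(0,I_d),\qquad \gamma_\tau\in\{\pm1\},\qquad \mathbb E[\gamma_\tau\mid x_\tau]=g(\langle u,x_\tau\rangle).$$
Token $\tau$ has key $x_\tau$ and value $v_\tau=y\gamma_\tau$.

Thus $\gamma_\tau$ is the token score. The optimal tokens are those with $\gamma_\tau=1$, whose values equal the label.

**Empirical risk minimization.** The margin of a sequence is $f(w)=\gamma^\top\sigma(Xw)$, and its attention mass on optimal tokens is $(1+f(w))/2$. Let $F=\mathbb Ef$, let $\hat F$ be the average of $f$ over $n$ training sequences, and put $N=nT$. We use the loss $l(x)=-x$, so the empirical risk is $-\hat F$.

**Mirror descent.** Let $\beta=1/(p-1)$ and $\phi(x)=\operatorname{sign}(x)|x|^\beta$, applied entrywise. The algorithm $\ell_p$-AttGD is
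$$\theta(k+1)=\theta(k)+\eta_k\widehat\nabla_k,\qquad w(k)=\phi(\theta(k)),$$
where $\widehat\nabla_k$ is $\nabla\hat F(w(k))$ or an approximation to it.

**Assumption 1.** The constants $p\in(1,2)$ and $a\ge12$ are fixed, $\sqrt d\le T\le d/4$, and $d^{12}\le n\le d^a$. The initialization $w(0)\sim N(0,I_d/d)$ is independent of the data, and
$$\|\widehat\nabla_k-\nabla\hat F(w(k))\|\le d^{-2}N^{-1/2},\qquad \eta_k\|\widehat\nabla_k\|\le d^{-3},\qquad \textstyle\sum_k\eta_k=\infty .$$

Both the constant step $\eta_k=d^{-4}$ and the *normalized step* $\eta_k=d^{-3}/\|\widehat\nabla_k\|$ qualify. The gradient errors may be adversarial. In particular, normalized steps on the logistic loss are covered when the output is scaled by at most $d^{-3}N^{-1/2}$.

**Assumption 2.** The support $S$ of $u$ has fixed size, and the nonzero entries of $u$ are fixed. The function $G(m)=\mathbb Eg(Z+m)$ is fixed and satisfies $G(m)=c_gm^\nu+O(m^{\nu+1})$ at zero, with $c_g>0$ and $\nu\ge a+3$. The number $m_\star>0$ is such that $G'>0$ on $(0,m_\star]$.

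The derivatives of $G$ at zero are the Hermite coefficients of $g$. Hence $g$ is orthogonal to all polynomials of degree below $\nu$. The condition $\nu\ge a+3$ makes the signal negligible at initialization. Attention can nevertheless solve such a task almost perfectly.

**Example 1.** Fix $\epsilon\in(0,1)$ and put $\varpi=\sqrt{\epsilon/\nu}$. For independent uniform signs $s_1,\dots,s_\nu$ with sum $\Sigma$, let
$$g(x)=\sqrt{1-\epsilon}\;\mathrm i^{-\nu}\,\mathbb E\big[s_1\cdots s_\nu\exp(\mathrm i\varpi x\Sigma+\varpi^2\Sigma^2/2)\big].$$
This function is real by symmetry. It is bounded by $1$, because $\mathbb E\exp(\varpi^2\Sigma^2/2)\le(1-\epsilon)^{-1/2}$. Gaussian integration gives $G(m)=\sqrt{1-\epsilon}\,\sin^\nu(\varpi m)$, so we can choose $m_\star$ with $G(m_\star)>1-\epsilon$.

## 3 Symmetry Breaking and Token Selection under Mirror Descent

### 3.1 Optimizing Attention with Random Labels

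Define
$$\kappa_0=\mathrm e\,\beta\,\mathbb E|Z|^{2-p},\qquad r(\lambda)=\int_0^\infty\Big(\lambda^2+\frac{2\kappa_0}{\beta+1}x^{\beta+1}\Big)^{-1/2}dx .$$
The integral is finite precisely because $p<2$. We measure training time by
$$\mathcal T(k)=d^{(p-1)/2}(\log d)^{1/p-1/2}N^{-1/2}\sum_{k'<k}\eta_{k'} .$$

**Theorem 1 (Spontaneous Condensation).** *Suppose Assumption 1 holds and $g=0$. Put $r_p=r(\sqrt{2\mathrm e})$ and fix $\delta>0$. With probability $1-o(1)$:*

1. *$\|w(k)\|_\infty\le C(\log d)^{1/p}d^{-1/2}$ whenever $\mathcal T(k)\le r_p-\delta$.*
2. *There are an iteration $k$ with $\mathcal T(k)=r_p+o(1)$ and a coordinate $J$ such that*
$$|w_J(k)|\ge d^{-\delta},\qquad \max_{j\ne J}|w_j(k)|\le d^{-1/2+\delta},\qquad \|w(k)\|=1+o(1).$$

By contrast, the iterates of exact GD with either step rule have rotation-invariant laws when $g=0$. They satisfy $\|w(k)\|_\infty\le C\sqrt{\log d/d}\,\|w(k)\|$ for polynomially many iterations.

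The mechanism is as follows. Coordinate $j$ displaces every other coordinate through a column of the Hessian of $\hat F$. The displacement acts back on $j$ through the same column, so the $d$ contributions have the same sign. After rescaling, the dual variables obey
$$\dot\vartheta_j(t)\approx h_j+\kappa_0\int_0^t\phi(\vartheta_j(t'))\,dt', \tag{1}$$
where the $h_j$ are nearly independent $N(0,\mathrm e)$ variables. Since $\phi$ is superlinear, (1) blows up, and it does so sooner when $|h_j|$ is larger. Lemmas 3 and 7 justify (1). Lemma 8 shows that the first coordinate to blow up outruns all the others.

### 3.2 Optimizing Attention with Hidden Optimal Tokens

Let $w^\star=m_\star\phi(u)/\langle u,\phi(u)\rangle$. This is the vector of least $\ell_p$-norm satisfying $\langle u,w\rangle=m_\star$.

**Theorem 2 (Token Selection by $\ell_p$-AttGD).** *Suppose Assumptions 1 and 2 hold. Run the algorithm on one sample from $d^2$ independent initializations. With probability $1-o(1)$, some run has an iterate with*
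$$\|w(k)-w(0)-w^\star\|=o(1).$$
*On a fresh sequence, this iterate puts expected attention mass $(1+G(m_\star))/2+o(1)$ on optimal tokens and errs with probability $O(1/T)$. With normalized steps, $k<d^4$.*

In particular, $d^{12}$ samples and $d^6$ gradient evaluations suffice for every $\nu\ge15$. The heads of an additive multi-head layer have decoupled gradients under our loss, so the runs may also be viewed as $d^2$ heads.

At overlap $m=\langle u,w\rangle$, the signal in the gradient has size $m^{\nu-1}$. Initially $m\approx d^{-1/2}$. Condensation on a coordinate of $S$ raises $m$ to $d^{-O(1/\nu)}$, where a fixed polynomial number of samples reveals the signal.

### 3.3 Comparison with Gradient Descent

**Definition 2 (First-Order Learner).** A first-order learner adaptively chooses queries $q_1,\dots,q_Q$. Each maps labeled sequences to the unit ball of $\mathbb R^P$, where $P\le n$. The learner receives the sample average of $q_l$ plus independent noise $n^{-3/5}\zeta_l$, with $\zeta_l\sim N(0,I_P)$. It then outputs a classifier. It is *rotation-equivariant* if the law of its test error is the same for all unit vectors $u$.

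Clipped full-batch GD is rotation-equivariant on any architecture that reads the keys through linear maps with i.i.d. centered Gaussian initialization (Ng, 2004; Abbe and Boix-Adserà, 2022). Momentum, weight decay, normalized steps, and restarts preserve this property.

**Theorem 3 (Failure of Equivariant Methods).** *Let $g$ be orthogonal to all polynomials of degree below $\nu$. Suppose $T\le d/4$ and $d\le n\le d^{(\nu-2)/24}$. Every rotation-equivariant first-order learner with $Q\le n^{1/8}$ has test error $1/2+o(1)$ with probability $1-o(1)$.*

**Corollary 1.** *Fix $p\in(1,2)$, $\epsilon\in(0,1)$, and an integer $a\ge48$. Take $n=d^a$, $\sqrt d\le T\le d/4$, a sparse $u$ as in Assumption 2, and the function $g$ of Example 1 with $\nu=24a+2$. In the model of Definition 2, with probability $1-o(1)$:*

1. *$\ell_p$-AttGD with restarts reaches test error below $\epsilon$ using $d^6$ queries.*
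2. *Any given rotation-equivariant learner using at most $d^{a/8}$ queries has test error $1/2+o(1)$.*

Theorem 3 does not cover gradients of unlimited precision. In that case, equivariance still shows that GD can learn a sparse $u$ only if it learns every $u$. The statistical-query and low-degree bounds of Damian et al. (2024) are evidence that doing so efficiently takes about $d^{\nu/2}$ tokens.

## 4 Conclusion and Future Work

For every $p\in(1,2)$, $\ell_p$-AttGD turns sampling noise into one large weight. Across restarts, this amounts to a search over coordinates, and it finds token-selection rules that GD misses. Theorem 1 also shows that a prominent weight need not mark a relevant feature, since one appears under random labels.

Our results are asymptotic, the exponents are not optimized, and we report no experiments. We treat a fixed query and an essentially linear loss. Factorized key-query matrices and trained values remain open.

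## References

- E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. arXiv:2208.03113, 2022.
- N. Azizan, S. Lale, and B. Hassibi. Stochastic mirror descent on overparameterized nonlinear models. *IEEE TNNLS*, 2021.
- D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
- G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
- M. Celentano, C. Cheng, and A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572, 2021.
- S. Chen, B. Wu, M. Lu, Z. Yang, and T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219, 2026.
- W.-K. Chen and A. Sen. On $\ell_p$-Gaussian-Grothendieck problem. arXiv:2012.09343, 2020.
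- Y. Chen, Y. Chi, J. Fan, and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Mathematical Programming*, 2019.
- A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.
- A. Ghosh, B. Yu, M. Warmuth, and P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967, 2026.
- T. Jacobs and G. Montúfar. Implicit bias of mirror flow in homogeneous neural networks: sparse and dense feature learning. arXiv:2605.19458, 2026.
- A. K. Julistiono, D. Ataee Tarzanagh, and N. Azizan. Optimizing attention with mirror descent: generalized max-margin token selection. *JMLR* 27, 2026. arXiv:2410.14581.
- M. Mézard, G. Parisi, and M. Virasoro. *Spin Glass Theory and Beyond*. World Scientific, 1987.
- A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
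- D. Pollard. *A User's Guide to Measure Theoretic Probability*. Cambridge, 2002.
- H. Sun, K. Ahn, C. Thrampoulidis, and N. Azizan. Mirror descent maximizes generalized margin and can be implemented efficiently. *NeurIPS*, 2022.
- D. A. Tarzanagh, Y. Li, X. Zhang, and S. Oymak. Max-margin token selection in attention mechanism. arXiv:2306.13596, 2023a.
- D. A. Tarzanagh, Y. Li, C. Thrampoulidis, and S. Oymak. Transformers as support vector machines. arXiv:2308.16898, 2023b.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- B. Vasudeva, P. Deora, and C. Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738, 2024.
- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- N. M. Vural and M. A. Erdogdu. Pruning is optimal for learning sparse features in high-dimensions. arXiv:2406.08658, 2024.
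- M. K. Warmuth, W. Kotłowski, M. Jones, and E. Amid. Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697, 2024.

## Appendix A. Auxiliary Lemmas

### A.1 Additional Notations

We treat two cases together.

- In the *null case* of Theorem 1, put $u=w^\star=0$ and $S=\emptyset$, so that $F=G=0$. Take $\delta\in(0,1/4)$ and $\rho=d^{-\delta}$.
- In the *planted case* of Theorem 2, flip coordinates so that $u_j>0$ on $S$. Take $\delta=1/\nu$, and define $\rho$ by $\sqrt N\rho^{\nu-1}=d^{3/4}$.

In both cases $d^{-1/2+\delta}\le\rho\le d^{-\delta}$. Write $m=\langle u,w\rangle$ and
$$L=\log d,\quad L_2=\log\log d,\quad R=3+\|w^\star\|,\quad \alpha=\min(1,\beta-1),\quad \mu=\tfrac{\beta+1}2,\quad c_0=\tfrac{\alpha\delta}4 .$$
Fix a sufficiently small $c_1>0$, and then a much smaller $\varepsilon>0$. Put $\Lambda=d^{c_1}$. The notation $X\lesssim Y$ means $X\le d^{C\varepsilon}Y$ for large $d$, with $C$ independent of $c_1$ and $\varepsilon$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability smaller than every power of $1/d$.

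**Scales.** Put $t_0=L^{1/2-1/p}$ and $\Theta=t_0\sqrt L$. Then $t_0^2\Theta^{\beta-1}=1$ and $\Theta^{\beta+1}=L$. Let $\mathsf x_\lambda$ solve $\mathsf x''=\kappa_0\mathsf x^\beta$ with $\mathsf x(0)=0$ and $\mathsf x'(0)=\lambda$. It blows up at time $r(\lambda)$.

Take $(\lambda_-,\lambda_+)=(\sqrt{2\mathrm e(1-\varepsilon/2)},\sqrt{2\mathrm e})$ in the null case, and $(2.4,2.6)$ in the planted case. Fix $r_1\in(r(\lambda_+),r(\lambda_-))$, and put $t_1=r_1t_0$ and $K_0=\mathsf x_{\lambda_-}(r_1)+2$.

**Rescaled trajectory.** Put
$$\mathcal H=\sqrt N\hat F,\qquad \mathcal N=\sqrt N(\hat F-F),\qquad \vartheta=d^{(p-1)/2}\theta .$$
Interpolate $\vartheta$ linearly, giving step $k$ the duration $\eta_kd^{(p-1)/2}/\sqrt N$. Iteration $k$ then occurs at time $t_0\mathcal T(k)$, and
$$\dot\vartheta=\nabla\mathcal H(w)+\xi(t),\qquad w=\phi(\vartheta)/\sqrt d, \tag{2}$$
where $\xi$ collects the gradient and discretization errors. W.o.p., the initialization satisfies
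$$\|w(0)\|=1+O(d^{-1/3}),\qquad \|\vartheta(0)\|_\infty\le(L_2\sqrt L)^{1/\beta}=o(\Theta),\qquad \tfrac{\mathrm e}d\textstyle\sum_j\phi'(\vartheta_j(0))=\kappa_0+o(1).$$

**Hidden coordinates.** Call $A\subset[d]$ *admissible* if $A\supseteq S$ and $|A|\le d^\varepsilon$. The projection $P_A$ sets the coordinates in $A$ to zero. Let $\mathcal F_A$ be generated by the initialization, the scores, and the key coordinates outside $A$.

Given $\mathcal F_A$, the restrictions of the keys to $A$ are independent. Each has density $1+\gamma g(\langle u,x\rangle)\le2$ with respect to the standard Gaussian. In a suitable orthonormal basis (one containing $u$, in the planted case), all these *hidden entries* are independent, centered, and sub-Gaussian with variance one. The coordinates in $A\setminus S$ are exactly Gaussian.

We use the Bernstein, Hoeffding, Hanson–Wright, Dudley, and Sudakov–Fernique inequalities as stated in Vershynin (2018). Whenever we condition, the coefficient bounds that we need are measurable with respect to the conditioning. We apply the inequality on the event where they hold.

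### A.2 Lemmas for Analyzing the Empirical Objective

Let $E_\tau(w)=\exp(\langle w,x_\tau\rangle-\|w\|^2/2)$ and $Y(w)=T^{-1/2}\sum_\tau(\gamma_\tau-G(m))E_\tau(w)$.

**Lemma 1.** *Let $\|w\|\le R$, and let $\partial$ be a fixed number of derivatives along unit vectors. In every fixed moment,*
$$\partial Y=O(1),\qquad \sqrt T\,\partial(f-G(m))=\partial Y+O(T^{-1/2}).$$
*If at most $l\le\nu$ of the directions are not orthogonal to $u$, then $|\partial(F-G(m))|\le C|m|^{\nu-l}/T$.*

*Proof.* With $\bar E=T^{-1}\sum_\tau E_\tau$, we have $\sqrt T(f-G(m))=Y/\bar E$. Both $Y$ and $\sqrt T(\bar E-1)$ are normalized sums of i.i.d. centered variables, so they and their derivatives have bounded moments. By Jensen's inequality, $1/\bar E\le T^{-1}\sum_\tau1/E_\tau$ also has bounded moments. Hence $1/\bar E-1$ and its derivatives are $O(T^{-1/2})$, which gives the display. Since $\mathbb EY=0$, every derivative of $F-G(m)$ is $O(1/T)$.

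If $w\perp u$, then $Xw$ is independent of $(Xu,\gamma)$. The derivative $\partial_u^l\sigma_\tau(Xw)$ is a polynomial of degree $l$ in $Xu$, with coefficients depending on $Xw$. For $l<\nu$, its product with $\gamma_\tau$ has mean zero. Thus $F$, like $G(m)$, vanishes to order $\nu$ on $u^\perp$. Taylor's theorem in the direction $u$ gives the last claim. ∎

Let $c_i(w)$ and $H_i(w)$ be the gradient and Hessian of $h\mapsto\gamma_i^\top\sigma(h)$ at $h=X_iw$. Define
$$\mathsf K(w,w')=\frac Tn\sum_ic_i(w)^\top c_i(w'),\qquad \mathsf C(w,w')=\frac Tn\sum_iX_i^\top H_i(w)H_i(w')X_i .$$

**Lemma 2.** *W.o.p., all keys have norm at most $2\sqrt d$, and the following hold for all $\|w\|,\|w'\|\le R$.*

1. *$\|\nabla\mathcal N\|,\|\nabla^2\mathcal N\|\le L_2\sqrt d$ and $\|\nabla^3\mathcal N\|\le L\sqrt d$.*
2. *$|\mathsf K|,\|\mathsf C\|\le C$. If $w,w'$ vanish on $S$, then, up to errors $O(d^{-1/4})$,*
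$$\mathsf K=\mathrm e^{\langle w,w'\rangle},\qquad P_S\mathsf CP_S=\mathrm e^{\langle w,w'\rangle}(P_S+w'w^\top).$$
3. *For admissible $A$, $j,j'\in A$, and $|m|\le\rho$, the variable $\partial_j\partial_{j'}\mathcal N(w)$ has conditional mean $O(Ld^{1/4})$ and conditional variance $O(1)$ given $\mathcal F_A$.*

*Proof.* The bound on the keys fails with probability $\mathrm e^{-cd}$, and imposing it changes all means by exponentially small amounts. Under it, all quantities above have polynomial Lipschitz constants. It therefore suffices to treat $\mathrm e^{CdL}$ choices of points, directions, and sets $A$.

*Part 1.* A directional derivative of $\mathcal N$ of order at most three is $n^{-1/2}$ times a sum of i.i.d. centered terms. These have size $O(d^2)$ and, by Lemma 1, variance $O(1)$. Bernstein's inequality bounds the derivative by $C\sqrt x$ with probability $1-2\mathrm e^{-x}$, for $x\le d^2$. Taking $x=CdL$ bounds $\nabla^3\mathcal N$. A net of mesh $L^{-2}$ then suffices for $\nabla^2\mathcal N$, and in turn for $\nabla\mathcal N$. For these we can take $x=CdL_2$.

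*Part 2.* The summands are $O(d^3)$, so Hoeffding's inequality puts both averages within $d^{-2}$ of their means. Append an independent Gaussian coordinate $0$ to the keys, with $w_0=w_0'=0$. Then
$$\mathbb E\mathsf K=T\,\mathbb E[\partial_0f(w)\,\partial_0f(w')],\qquad \mathbb E\mathsf C=T\,\mathbb E[\partial_0\nabla f(w)\,\partial_0\nabla f(w')^\top].$$
By Lemma 1 these are bounded, and replacing $\sqrt Tf$ by $Y$ costs $O(T^{-1/2})$. For $w,w'$ vanishing on $S$, we have $\mathbb E[\partial_0Y(w)\partial_0Y(w')]=\mathrm e^{\langle w,w'\rangle}$. Differentiating in $w$ and $w'$ gives the second formula.

*Part 3.* Since $(\gamma-G)(1+\gamma G)=\gamma(1-G^2)$,
$$\mathbb E[Y(w)\mid\mathcal F_A]=(1-G(m)^2)\,T^{-1/2}\textstyle\sum_\tau\gamma_\tau E_\tau(P_Aw).$$
By Lemma 1, $\sqrt T\,\mathbb E[\partial_j\partial_{j'}f\mid\mathcal F_A]$ therefore has variance $O(1/T+\rho^{4\nu-4})=O(d^{-1/2})$. The second term is absent in the null case. Bernstein's inequality with $x=CdL$ bounds the conditional mean. The conditional variance is an average of i.i.d. terms of mean $O(1)$ and size $O(TL^2)$, so Hoeffding's inequality bounds it. ∎

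We work on this event from now on. On the convex region $\{\|w\|\le3,\ \|w_S\|\le\rho\}$, Lemmas 1 and 2 give
$$\sqrt N\|P_S\nabla F\|\le Cd^{1/4}|m|,\quad \|P_S\nabla^2\mathcal H\|\le2L_2\sqrt d,\quad \|\nabla\mathcal H\|\le Cd^{3/4},\quad \|\nabla^2\mathcal H\|\le Cd^{5/4}. \tag{3}$$
One step moves $w$ by $O(d^{-3})$. Hence $\|\xi\|\le1/d$ in (2) while the trajectory stays in this region.

### A.3 Lemmas for Analyzing the Feedback

Let $\tilde\phi$ be the odd function with
$$\tilde\phi'(x)=\phi'(x)\min\{1,(2-|x|/(K_0\Theta))_+\}.$$
It agrees with $\phi$ on $[-K_0\Theta,K_0\Theta]$, and $M:=\sup\tilde\phi'=O(t_0^{-2})$. Its supremum and the $\alpha$-Hölder constant of its derivative are $d^{o(1)}$. Let $\Pi$ be the projection onto the ball of radius $2$.

A *control* is a continuous map $b:[0,t_1]\to\mathbb R^A$ with $\|b\|\le\rho$. Given a control and an error $\|\xi\|\le1/d$, the *driven flow* is
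$$\dot{\bar\vartheta}=P_A\big(\nabla\mathcal H(b+\bar w)+\xi\big),\qquad \bar w=\Pi\big(\tilde\phi(\bar\vartheta)/\sqrt d\big),\qquad \bar\vartheta(0)=P_A\vartheta(0).$$
The *cavity flow* $(\vartheta^A,w^A)$ is the case $b=\xi=0$. It is $\mathcal F_A$-measurable. Along it, define
$$D=\operatorname{diag}\tilde\phi'(\vartheta^A),\qquad \Xi=\frac{P_A\nabla^2\mathcal N(w^A)}{\sqrt d},\qquad \partial_tU(t,t')=\Xi(t)D(t)U(t,t'),\quad U(t',t')=P_A .$$
Since $D$ vanishes on $A$, the matrix $U$ is also $\mathcal F_A$-measurable. The *kernel* and the *fields* are
$$\kappa^A(t,t')=\mathrm e^{\langle w^A(t),w^A(t')\rangle}\,\tfrac1d\operatorname{tr}\big(D(t)U(t,t')\big),\qquad h_j^A(t)=\partial_j\mathcal N(w^A(t))\quad(j\in A).$$
We abbreviate $h_j=h_j^{S\cup\{j\}}$.

By (3), Grönwall's inequality for these flows loses a factor $\exp(2L_2Mt_1)=d^{o(1)}$. In particular $\|U\|\lesssim1$, and two driven flows with the same $A$ satisfy
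$$\|\bar\vartheta(t)-\bar\vartheta'(t)\|\lesssim d^{-1}+\sqrt d\int_0^t\|b-b'\|. \tag{4}$$
We also have
$$\|P_A\vartheta^S-\vartheta^A\|\lesssim1,\qquad \|w^S-w^A\|\lesssim d^{-1/2},\qquad |\kappa^S-\kappa^A|\lesssim d^{-\alpha/2}. \tag{5}$$
The first two bounds follow from Grönwall's inequality and $\sup|\tilde\phi|\lesssim1$. They imply that, in Frobenius norm, the two matrices $D$ differ by $\lesssim d^{(1-\alpha)/2}$ and the two matrices $\Xi$ differ by $\lesssim1$. Duhamel's formula bounds the Frobenius difference of the matrices $DU$ by $\lesssim d^{(1-\alpha)/2}$. This gives the third bound.

**Lemma 3 (Linear Response).** *W.o.p., the following holds for all admissible $A$, all controls and errors, and all $t\le t_1$ such that $\|w^A\|\le3/2$ on $[0,t]$. Put $\omega=\sqrt d\,b$ and $I=\int_0^t\|\omega\|$. Then*
$$\|\bar w-w^A\|\lesssim\rho,\qquad \|\bar\vartheta-\vartheta^A\|_\infty\le d^{-c_0}(1+I),$$
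*and, for $j\in A$,*
$$\Big|\partial_j\mathcal N(b+\bar w)-h_j^A(t)-\int_0^t\kappa^A(t,t')\omega_j(t')\,dt'\Big|\le d^{-c_0}\big(1+I+\|\omega(t)\|^{1/2}\big).$$

*Proof.* For $j\in A$, put
$$V_j=\Xi\mathbf e_j=\sqrt{T/(nd)}\,\textstyle\sum_iP_AX_i^\top H_i(w^A)X_i\mathbf e_j .$$
We claim that, uniformly over $A$, $j,j'\in A$, $t'\le t$, and $b_0\in\mathbb R^A$ with $\|b_0\|\le\rho$,
$$\begin{gathered}\|U(t,t')V_j(t')\|_\infty\lesssim d^{-1/2},\qquad |\partial_j\partial_{j'}\mathcal N(b_0+w^A(t))|\lesssim d^{1/4},\\ \big|V_j(t)^\top D(t)U(t,t')V_{j'}(t')-1_{j=j'}\,\kappa^A(t,t')\big|\lesssim d^{-1/4}.\end{gathered}\tag{6}$$

Given $\mathcal F_A$, the vector $V_j$ is linear in the hidden entries, and
$$\mathbb E[V_j(t)V_{j'}(t')^\top\mid\mathcal F_A]=1_{j=j'}\,P_A\mathsf C(w^A(t),w^A(t'))P_A/d .$$
The first bound in (6) is therefore a sub-Gaussian tail bound. The second follows from Lemma 2(3) and Bernstein's inequality, after truncating the hidden entries at $\sqrt d$. The third concerns a quadratic form whose matrix has rank $O(d)$ and norm $\lesssim1/d$. Lemma 2(2) identifies its mean, and Hanson–Wright bounds its fluctuation by $\lesssim d^{-1/2}$.

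Each bound can be taken to fail with probability at most $\exp(-d^{2\varepsilon})$. The quantities are Hölder in $(t,t',b_0)$ with polynomial constants. A union bound over $\exp(Cd^\varepsilon L)$ sets and grid points proves (6).

The rest of the proof is deterministic. Let $\Delta=\bar\vartheta-\vartheta^A$. By (4), $\|\Delta\|\lesssim1+I$. Hence $\|\bar w-w^A\|\lesssim(1+I)/\sqrt d\lesssim\rho$, and $\Pi$ is inactive. Define
$$\hat\Delta(t)=\int_0^tU(t,t')\sum_{j\in A}V_j(t')\omega_j(t')\,dt',\qquad \mathsf r=\sqrt d(\bar w-w^A)-D\hat\Delta .$$
Then $\|\hat\Delta\|\lesssim I$, and (6) gives $\|\hat\Delta\|_\infty\lesssim I/\sqrt d\le\rho$. Hölder continuity of $\tilde\phi'$ yields
$$\|\mathsf r\|\lesssim\|\Delta-\hat\Delta\|+\rho^\alpha I .$$
Expanding $\nabla\mathcal N$ at $w^A$, and using Lemma 2(1) and (3),
$$\Big\|\frac d{dt}(\Delta-\hat\Delta)-\Xi\mathsf r\Big\|\lesssim d^{-\delta}(1+I+\|\omega\|).$$
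By Grönwall's inequality, $\|\Delta-\hat\Delta\|+\|\mathsf r\|\lesssim d^{-\alpha\delta}(1+I)$. This proves the bound on $\|\Delta\|_\infty$.

Finally, Lemma 2(1) gives
$$\big|\partial_j\mathcal N(b+\bar w)-\partial_j\mathcal N(b+w^A)-V_j^\top(D\hat\Delta+\mathsf r)\big|\lesssim\rho(1+I).$$
By (6), $V_j^\top D\hat\Delta$ differs from the integral in the statement by $\lesssim d^{-1/4}I$. Also by (6),
$$|\partial_j\mathcal N(b+w^A)-h_j^A|\lesssim d^{1/4}\|b\|\le\rho^{1/2}\|\omega\|^{1/2}.$$
Adding these errors completes the proof. ∎

The next lemma shows that a very large coordinate does not drag the small ones with it.

**Lemma 4.** *W.o.p., the following holds for all admissible $A$, all errors, and all controls whose coordinates have total variation at most $1$. With $w=b+\bar w$,*
$$|\partial_j\mathcal H(w(t))|\lesssim1+\sqrt d\,\sup_{t'\le t}|w_j(t')|\qquad(j\notin S).$$

*Proof.* Let $b'$ be $b$ with coordinate $j$ set to zero. Let $w'=b'+\bar w'$ come from the driven flow for $A\cup\{j\}$, with control $b'$ and no error. As in (4) and (5),
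$$\|w(t)-w'(t)\|\lesssim d^{-1/2}+\sup_{t'\le t}|w_j(t')|.$$
By (3), it suffices to show that $|\partial_j\mathcal H|\lesssim1$ on the set $\mathcal W$ of all possible points $w'(t)$. This set does not depend on the $j$th key coordinates.

Uniformly bounded monotone functions on $[0,1]$ have $L^1$ metric entropy $O(1/x)$ at scale $x$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Each coordinate of $b'$ is a difference of two such functions. Moreover, $w'(t)$ is Lipschitz, with constant $\lesssim1$, as a function of $t$, of $b'(t)$, and of $b'\in L^1$. Hence $\mathcal W$ has metric entropy $\lesssim1/x$.

Condition on everything except the $j$th key coordinates. On $\mathcal W$, the function $\partial_j\mathcal H$ is then a centered Gaussian process. By Lemma 2(2), it has bounded variance, and its canonical metric is at most a constant times the Euclidean metric. Dudley's inequality bounds its supremum by $\lesssim1$, with failure probability $\exp(-d^{2\varepsilon})$. Take a union bound over $A$ and $j$. ∎

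### A.4 Lemma for Analyzing the Scalar Equation

**Lemma 5.** *Suppose that, on an initial segment of $[0,t_1]$,*
$$\dot x=h(t)+\int_0^t\kappa(t,t')\phi(x(t'))\,dt',\qquad x(0)=o(\Theta),\qquad \kappa=\kappa_0+o(1).$$

1. *If $|h|\le(\lambda_-+o(1))\sqrt L$, then $|x|\le(K_0-1)\Theta$. This also holds with $\tilde\phi$ in place of $\phi$.*
2. *If $h=(\lambda+o(1))\sqrt L$ with $1\le\lambda\le L_2$, then $x$ is strictly increasing, and uniformly*
$$\dot x\sim\lambda\sqrt L+\kappa_0\int_0^tx_+^\beta\sim\big(\lambda^2L+\kappa_0x_+^{\beta+1}/\mu\big)^{1/2}.$$
*In particular, $x$ reaches $\Lambda$ at time $(r(\lambda)+o(1))t_0$, unless the segment ends first.*
3. *There is $\chi\in(0,1)$, depending only on $p$, with the following property. In the setting of part 2, let $\bar x$ solve the equation with the same initial value and kernel, and with a field $\bar h\ge h+\Lambda^{-\chi}$. If $x(t)\ge\Lambda^{1/3}$, then $\bar x$ exceeds $\Lambda$ by time $t$.*

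*Proof.* The right side is nondecreasing in the past of $x$, so the comparison principle applies.

*Part 1.* Rescale time by $t_0$ and space by $\Theta$. Comparison and continuous dependence give $|x|/\Theta\le\mathsf x_{\lambda_-}(r_1)+o(1)$. For the truncated equation, use $|\tilde\phi|\le|\phi|$.

*Part 2.* Negative values of size $o(\Theta)$ contribute $o(t_0\Theta^\beta)=o(\sqrt L)$ to the integral. Hence $x$ increases, and $\dot x\sim\mathsf v:=\lambda\sqrt L+\kappa_0\int_0^tx_+^\beta$. Integrating $\mathsf v\dot{\mathsf v}\sim\kappa_0x_+^\beta\dot x$ gives the second equivalence. The hitting time follows from $t=\int dx/\dot x$.

*Part 3.* Choose $\iota\in(0,1)$ with $\beta\mu>(1+\iota)(\mu+\iota)$. First let $\bar h=h+\zeta$, and put $\Delta=\bar x-x\ge\zeta t$. For $\zeta'=\zeta L^{-C}$, we have $\Delta>\zeta'x^{1+\iota}$ while $\Theta\le x\le L^2\Theta$.

For $x\ge L\Theta$, part 2 gives $\dot x\sim\mathsf c\,x^\mu$, where $\mathsf c^2=\kappa_0/\mu$. Suppose that $x\ge L^2\Theta$ and that $\Delta>\zeta'x^{1+\iota}$ has persisted so far. Convexity of $\phi$ on $\mathbb R_+$ gives
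$$\dot\Delta\ge(1-o(1))\kappa_0\beta\zeta'\int_{\{x\ge L\Theta\}}x^{\beta+\iota}dt'=(1-o(1))\,\zeta'\mathsf c\,\frac{\beta\mu}{\mu+\iota}\,x^{\mu+\iota}>\frac d{dt}\big(\zeta'x^{1+\iota}\big).$$
So the inequality persists throughout.

With $\zeta=\Lambda^{-\iota/6}$, we obtain $\bar x\ge x^{1+\iota/3}$ whenever $x\ge\Lambda^{1/3}$. A bounded number of such shifts raises $\Lambda^{1/3}$ above $\Lambda$. We may therefore take $\chi=\iota/7$. ∎

### A.5 Lemmas for Analyzing $\ell_p$-AttGD

Put $\epsilon_*=t_0^{\alpha/2}$. Given $\mathcal F_A$, the field $h_j^A(0)$ is centered and sub-Gaussian with variance $\mathrm e+O(d^{-1/4})$. It is Gaussian if $j\notin S$. Let $\operatorname{osc}_j^A$ be the supremum of $|h_j^A(t)-h_j^A(0)|$ over the times at which $\|w^A(t)-w^A(0)\|\le2\epsilon_*$.

The cavity path has length at most $L_2Mt_1\le L$. By Lemma 2(2) and Dudley's inequality, $\operatorname{osc}_j^A$ has sub-Gaussian norm $O(\epsilon_*\sqrt{L_2})=o(1)$. Hence, w.o.p.,
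$$|h_j^A(0)|\le L_2\sqrt L,\qquad \operatorname{osc}_j^A=o(\sqrt L)\qquad\text{whenever }|A\setminus S|\le2. \tag{7}$$

Call the initialization *regular* if, for all $t'\le t\le t_1$,
$$\|w^S(t)-w^S(0)\|<\epsilon_*,\qquad |\kappa^S(t,t')-\kappa^S(0,0)|<\epsilon_* .$$
This event is $\mathcal F_S$-measurable. On it, (5) gives $\kappa^A=\kappa_0+o(1)$ for all admissible $A$.

**Lemma 6.** *The initialization is regular with probability $1-o(1)$.*

*Proof.* For $j\notin S$, put
$$\Upsilon_j=1+\sqrt d\,|w_j(0)|+|h_j(0)|+\operatorname{osc}_j^{S\cup\{j\}} .$$
These variables are uniformly sub-Gaussian. By Markov's inequality, $\frac1d\sum_j\exp(c\Upsilon_j^2)\le L_2$ with probability $1-o(1)$. On this event $\Upsilon_j\le C\sqrt L$, and each fixed empirical moment of $\Upsilon$ is $O(L_2)$.

Work up to the first time at which regularity fails. Off coordinate $j$, the flow $\vartheta^S$ is the driven flow for $S\cup\{j\}$ with control $w_j^S\mathbf e_j$. Lemma 3 and (5) give
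$$\dot\vartheta_j^S=h_j(t)+\int_0^t\kappa^S(t,t')\tilde\phi(\vartheta_j^S(t'))\,dt'+o(1). \tag{8}$$
Since $|\tilde\phi(x)|\le M|x|$ and $Mt_1^2=O(1)$, linear comparison yields
$$|\vartheta_j^S|\le C(\Upsilon_j^{1/\beta}+t_0\Upsilon_j).$$
It follows that $\bar D_j:=\sup_t\phi'(\vartheta_j^S(t))\le C\Upsilon_j^2$. This is immediate for $\beta\le3$. For $\beta>3$, use
$$(t_0\Upsilon_j)^{\beta-1}\le C\,\Theta^{\beta-1}L^{-1}\Upsilon_j^2\le C\Upsilon_j^2 .$$
Equation (8) now gives $|\vartheta_j^S(t)-\vartheta_j^S(0)|\le Ct_0\Upsilon_j^3$. Moreover,
$$|\tilde\phi'(x)-\tilde\phi'(x')|\le C(1+|x|+|x'|)^\beta|x-x'|^\alpha .$$
Averaging over $j$, we obtain
$$\|w^S(t)-w^S(0)\|\le CL_2t_0,\qquad \tfrac1d|\operatorname{tr}(D(t)-D(0))|\le CL_2t_0^\alpha .$$

Expand $U$ in its series of iterated integrals. By Hölder's inequality for Schatten norms, a product of $q+1$ factors $D$ and $q$ factors $\Xi$ has trace at most $L_2^q\sum_j\bar D_j^{q+1}$ in absolute value. Therefore
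$$\tfrac1d\big|\operatorname{tr}\big(D(t)U(t,t')-D(t)\big)\big|\le\tfrac1d\textstyle\sum_j\bar D_j\big(\mathrm e^{L_2t_1\bar D_j}-1\big)\le CL_2^2t_0 .$$
All three bounds are $o(\epsilon_*)$, so regularity does not fail. ∎

In the next two lemmas, the initialization is regular and
$$A=S\cup\{j:|h_j(0)|>\lambda_-\sqrt L\}$$
is assumed admissible. This set depends on the data, which is permitted because Lemmas 3 and 4 are uniform in $A$. Let $t_\Lambda$ be the first time at which the true trajectory (2) has $\|\vartheta_A\|_\infty=\Lambda$, or $t_1$ if this does not happen earlier.

**Lemma 7 (Decoupling).** *On $[0,t_\Lambda]$, we have $\|P_A\vartheta\|_\infty\le(K_0-\frac12)\Theta$ and $\|w-w(0)\|=o(1)$. For $j\in A$ and every admissible $A'\ni j$,*
$$\dot\vartheta_j=h_j^{A'}(t)+\int_0^t\kappa^{A'}(t,t')\phi(\vartheta_j(t'))\,dt'+O(d^{-c_0/2}). \tag{9}$$

*Proof.* View $\vartheta^S$ as a driven flow, once for $A'$ and once for $S\cup\{j\}$. Lemma 3 gives two expansions of $\partial_j\mathcal N(w^S)$. Comparing them by (5), and using the sup-norm bound of Lemma 3, we get
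$$|h_j^{A'}-h_j|\lesssim d^{-c_0},\qquad \|P_{A'}\vartheta^S-\vartheta^{A'}\|_\infty\lesssim d^{-c_0}. \tag{10}$$
At $t=0$ this argument does not need regularity. By (7), (8), and Lemma 5(1), we have $|\vartheta_j^S|\le(K_0-1)\Theta$ for $j\notin A$.

As long as $\|P_A\vartheta\|_\infty\le K_0\Theta$ and $\|P_Aw\|\le2$, the path $P_A\vartheta$ is the driven flow with control $w_A$. Here and below, a control is extended as a constant after the time under consideration. Before $t_\Lambda$ we have $I,\|\omega\|\lesssim\Lambda^\beta$. Lemma 3, (5), and (10) therefore give the first two claims, and these prevent the two conditions from failing.

In the planted case, the signal satisfies
$$\sqrt N\|\nabla F\|\le C\sqrt N(\Lambda^\beta/\sqrt d)^{\nu-1}\le Cd^{-1/2}\Lambda^{\beta\nu}.$$
Since $c_1$ is small, (9) follows from Lemma 3, (5), and (10). ∎

**Lemma 8 (Runaway).** *Let $J\in A$, with $J\in S$ in the planted case. Suppose that $h_J(0)>\lambda_-\sqrt L$, that $\vartheta_J(t_\Lambda)=\Lambda$, and that $t_\Lambda\le t_1-ct_0$. Suppose also that $|\vartheta_j|\le\Lambda^{1/3}$ on $[0,t_\Lambda]$ for all $j\ne J$. Put $B=S\cup\{J\}$.*

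*Then $\|w_A\|=\rho$ at some time $t_\rho\le t_\Lambda+C\Lambda^{-(\beta-1)/2}$. At that time, $|\vartheta_j|\le2\Lambda^{1/3}$ for $j\notin B$, and $\|w-w(0)\|=o(1)$. In the planted case, also $m\ge c\rho$.*

*Proof.* Put
$$\omega=\sqrt d\,w,\qquad \Phi=\sum_{j\in B}\vartheta_j,\qquad \mathcal D=\int_0^t\|\omega_B\|+\sqrt N\,(\Phi^\beta/\sqrt d)^{\nu-1},$$
omitting the last term in the null case. Fix a small constant $\epsilon_0$. Follow the trajectory from $t_\Lambda$ while $t<t_1$, $\|w_A\|<\rho$, and the following conditions hold:

- (a) $\Phi>\Lambda/2$, and $\vartheta_j>-\epsilon_0\Phi$ for $j\in B$;
- (b) $\mathcal D>\Phi^\mu/L$;
- (c) $|\vartheta_j|<2\Lambda^{1/3}$ on $A\setminus B$, $\|P_A\vartheta\|_\infty<K_0\Theta$, and $\|P_Aw\|<2$.

They hold at $t_\Lambda$, where Lemma 5(2) gives $\mathcal D\ge c\Phi^\mu$.

Condition (a) implies
$$\|\omega_B\|\asymp\Phi^\beta,\qquad \omega_j\ge-C\epsilon_0^\beta\|\omega_B\|\quad(j\in B),\qquad \textstyle\sum_{j\in B}\omega_j\ge\|\omega_B\|/2 .$$
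On $[0,t_\Lambda]$, the last two inequalities hold up to $O(\Lambda^{\beta/3})$, because $\vartheta_J$ increases there. In the planted case, (a) also gives $m\asymp\|w_B\|$. By Lemma 1, each $\sqrt N\partial_jF$ with $j\in S$ is then positive and comparable to the last term of $\mathcal D$.

Apply Lemma 3. By (b) and $\mu>\beta/2$, the fields, the error term, and all contributions of size $\lesssim\Lambda^{\beta/3}$ are $o(\mathcal D)$. With constants independent of $\epsilon_0$, we get
$$\dot\Phi\ge c\mathcal D,\qquad |\dot\vartheta_j|\le C\mathcal D\quad(j\in A),\qquad \dot\vartheta_j\ge-(C\epsilon_0^\beta+o(1))\mathcal D\quad(j\in B).$$
Since $\beta>1$, both $\Phi$ and $\vartheta_j+\epsilon_0\Phi$ increase when $\epsilon_0$ is small. Thus (a) persists.

Next, $\mathcal D\dot{\mathcal D}\ge\mathcal D\|\omega_B\|\ge c\Phi^\beta\dot\Phi$. Integrating gives $\mathcal D\ge c\Phi^\mu$, so (b) persists. It follows that $\dot\Phi\ge c\Phi^\mu$. This stage therefore lasts at most $C\Lambda^{1-\mu}=C\Lambda^{-(\beta-1)/2}$, and it ends before $t_1$.

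Each coordinate of $w_A$ has total variation $O(\Lambda^{2\beta}/\sqrt d)$ before $t_\Lambda$. Afterwards its total variation is at most $Cd^{-1/2}\int\Phi^{\beta-1}\dot\Phi\le C\rho$. So Lemma 4 applies. During this stage, a dual coordinate outside $A$ moves by $\lesssim\Lambda^{-(\beta-1)/2}$, and one in $A\setminus B$ moves by
$$\lesssim\Lambda^{\beta/3-(\beta-1)/2}=\Lambda^{1/3-(\beta-1)/6}.$$
Also $\|P_Aw-w^A\|\lesssim\rho$ by Lemma 3. Thus (c) persists, and $\|w-w(0)\|=o(1)$.

The stage must therefore end with $\|w_A\|=\rho$. By (c), $\|w_B\|\sim\rho$ at that time. ∎

## Appendix B. Proof of Theorem 1

It suffices to prove part 2 with $|w_J(k)|\ge\rho/2$, since $\delta$ can then be halved.

**The time of condensation.** The Gaussian tail gives
$$\mathbb P(|h_j(0)|>\lambda\sqrt L)=d^{-\lambda^2/(2\mathrm e)+o(1)}.$$
Thus $\mathbb E|A|=d^{\varepsilon/2+o(1)}$, and $A$ is admissible with probability $1-o(1)$.

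For $j\ne j'$, the bound (10) shows that $h_j(0)$ and $h_{j'}(0)$ are polynomially close to the two fields of the cavity $\{j,j'\}$. Those fields are conditionally independent Gaussians with variance $\mathrm e+O(d^{-1/4})$. Joint tail probabilities therefore factor up to $1+o(1)$. The first and second moment methods give
$$\max_j|h_j(0)|=(\sqrt{2\mathrm e}+o(1))\sqrt L$$
with probability $1-o(1)$.

By Lemmas 6 and 7 and by (7), Lemma 5(2) applies to $\operatorname{sign}(h_j(0))\vartheta_j$ for every $j\in A$. It gives $t_\Lambda=(r_p+o(1))t_0$. It also gives $\|\vartheta_A\|_\infty\le C\Theta$ up to time $(r_p-\delta)t_0$, and Lemma 7 bounds the other coordinates. Since $\Theta^\beta=L^{1/p}$, part 1 follows.

**There are no near ties.** Fix indices $j\ne J$. We bound the probability that both lie in $A$, that $|\vartheta_J(t_\Lambda)|=\Lambda$, and that $|\vartheta_j(t_\Lambda)|\ge\Lambda^{1/3}$, with the preceding good events in force. By symmetry, assume that both initial fields are positive.

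Let $A'=\{j,J\}$ and condition on $\mathcal F_{A'}$. For $i\in A'$, Gaussian regression gives
$$h_i^{A'}(t)=z_i\,\pi(t)+\tilde h_i(t),\qquad z_i=h_i^{A'}(0).$$
Here $\pi$ is $\mathcal F_{A'}$-measurable, and $\tilde h_j,\tilde h_J$ are independent of $(z_j,z_J)$. Condition on them as well. By Lemma 2(2), regularity, and (7), we need only consider conditionings with $\pi=1+O(\epsilon_*)$, $\tilde h_i=o(\sqrt L)$, and $\kappa^{A'}=\kappa_0+o(1)$.

Let $x_i^z$ solve the scalar equation with field $z\pi+\tilde h_i$, kernel $\kappa^{A'}$, and initial value $\vartheta_i(0)$. Set it to $+\infty$ after blow-up. Put $\zeta=\Lambda^{-\chi}$, which is much larger than $d^{-c_0/2}$. By (9) and comparison,
$$x_i^{z_i-\zeta}\le\vartheta_i\le x_i^{z_i+\zeta}\qquad\text{on }[0,t_\Lambda].$$
The event in question therefore forces $(z_j,z_J)$ into the set $\mathcal B$ of pairs $(z,z')\in[\lambda_-\sqrt L-1,L_2\sqrt L]^2$ for which some $t\le t_1$ satisfies
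$$x_J^{z'-\zeta}(t)\le\Lambda\le x_J^{z'+\zeta}(t),\qquad x_j^{z-\zeta}(t)\le\Lambda,\qquad x_j^{z+\zeta}(t)\ge\Lambda^{1/3}.$$
The set $\mathcal B$ is determined by the conditioned variables.

Suppose that $(z,z')$ and $(z+q,z'-q)$ both lie in $\mathcal B$, with times $t$ and $t'$, and that $q\ge4\zeta$. Monotonicity of $x_J$ in the field and in time gives $t'\ge t$. Hence $x_j^{z+q-\zeta}(t)\le\Lambda$, while $x_j^{z+\zeta}(t)\ge\Lambda^{1/3}$. This contradicts Lemma 5(3).

Each antidiagonal thus meets $\mathcal B$ in a set of length $O(\zeta)$, so $\mathcal B$ has area $O(\zeta L)$. The density of $(z_j,z_J)$ on $\mathcal B$ is at most $d^{-2+\varepsilon+o(1)}$. Summing over pairs and signs bounds the probability of a near tie by $d^{\varepsilon+o(1)}\Lambda^{-\chi}=o(1)$.

**Conclusion.** Let $J$ be the coordinate that reaches $\pm\Lambda$. The coordinates in $A$ are monotone up to $t_\Lambda$, so without a near tie all the others stay below $\Lambda^{1/3}$ in absolute value. Lemma 8 applies, after flipping coordinate $J$ if necessary. The last iterate before $t_\rho$ lies within $O(d^{-3})$ of $w(t_\rho)$, so it occurs between $t_\Lambda$ and $t_\rho$. It satisfies part 2. ∎

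## Appendix C. Proof of Theorem 2

**Some run starts with a large field on $S$.** Call a run *good* if it is regular and $\max_{j\notin S}|h_j(0)|\le2.4\sqrt L$. A good run has $A=S$. Since $2.4^2>2\mathrm e$, Lemma 6 shows that each run is good with probability $1-o(1)$. By Markov's inequality, at least half of the runs are good with probability $1-o(1)$.

Condition on $\mathcal F_S$ and on all initializations. This determines the good runs. The fields $h_j(0)$, over all $j\in S$ and all runs, form a vector of dimension $k_1=|S|d^2$. It is a sum of independent centered vectors $\mathsf z_{i\tau}$, one for each training token. The entries of $c_i$ are bounded by $2$, and $\mathsf K\le C$. Hence
$$\textstyle\sum_{i,\tau}\mathbb E\|\mathsf z_{i\tau}\|^3\le C\sqrt{d^2T/n}\cdot d^2 .$$

Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10) couples such a sum with a Gaussian vector of the same covariance. Their distance exceeds $3$ with probability at most $C\mathsf b(1+|\log\mathsf b|/k_1)$, where $\mathsf b=k_1\sum\mathbb E\|\mathsf z_{i\tau}\|^3$. Here $\mathsf b=O(d^{-1/2})$.

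The Gaussian vector has an independent block for each $j\in S$. By Lemma 2(2), each block has variances $\mathrm e+o(1)$, and covariances $1+o(1)$ between different runs. Fix $J\in S$. By Sudakov–Fernique and Gaussian concentration, with probability $1-o(1)$ the maximum of block $J$ over the good runs is at least
$$(1-o(1))\sqrt{2(\mathrm e-1)\log(d^2/2)}>2.61\sqrt L .$$
At the maximizing run, the other blocks are $o(\sqrt L)$ in probability, by independence. So some good run has $h_J(0)\ge2.6\sqrt L$ and $h_j(0)=o(\sqrt L)$ for $j\in S\setminus\{J\}$.

**That run condenses on $J$.** The w.o.p. events hold for all runs simultaneously. By Lemmas 5 and 7, $\vartheta_J$ reaches $\Lambda$ by time $(r(2.6)+o(1))t_0$, while all other coordinates stay below $K_0\Theta$ in absolute value. Lemma 8 yields an iterate $k_0$ with
$$m\ge c\rho,\qquad \|w(k_0)-w(0)\|=o(1),\qquad \|\theta(k_0)\|_\infty=o(1).$$

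**The signal takes over.** Suppose $\|w(k)\|\le R$ and $c\rho\le m\le m_\star$. Then
$$G'(m)\ge cm^{\nu-1}\ge cd^{3/4}/\sqrt N .$$
Lemmas 1 and 2 give $\widehat\nabla_k=G'(m)(u+o(1))$ in Euclidean norm. Every dual coordinate in $S$ therefore increases, and so does $m$.

Let $\varsigma_k$ be the distance traveled by $\theta$ since $k_0$. Then $\theta(k)=\theta(k_0)+\varsigma_k(u+o(1))$. While $m\le m_\star$, this forces $\varsigma_k=O(1)$. Since $\phi$ is Lipschitz on bounded sets,
$$w(k)=w(0)+\varsigma_k^\beta\phi(u)+o(1).$$
The norm thus stays below $R$ until $m$ passes $m_\star$. This eventually happens, because $\sum_k\eta_k=\infty$. At that step $w(k)=w(0)+w^\star+o(1)$.

By Lemma 1, the margin of a fresh sequence is $G(m)+O(T^{-1/2})$ in mean square. This gives the attention mass and, by Chebyshev's inequality, the test error. By (3), $\theta$ travels a distance $O(d^{3/4})$ before $k_0$, and it travels $O(1)$ afterwards. Normalized steps have length $d^{-3}$, so $k=O(d^{15/4})$. ∎

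## Appendix D. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* By equivariance, we may draw $u$ uniformly from the sphere. Let $\mathbb P_u$ be the law of a labeled sequence, and let $\mathbb P_0$ be the law when $g=0$.

**A fixed statistic reveals little.** The likelihood ratio is $\mathsf L_u=\prod_\tau(1+\gamma_\tau g(\langle u,x_\tau\rangle))$. With $\varrho=\langle u,u'\rangle$, the Hermite expansion of $g$ gives
$$\big|\mathbb E_0(\mathsf L_u-1)(\mathsf L_{u'}-1)\big|\le(1+|\varrho|^\nu)^T-1\le T|\varrho|^\nu\mathrm e^{T\varrho^2}.$$
For independent $u,u'$, the density of $\varrho$ is at most $C\sqrt d\,\mathrm e^{-(d-3)\varrho^2/2}$. Since $T\le d/4$, the right side has mean $O(d^{1-\nu/2})$.

Let $|q|\le1$, and let $s_u$ be the sign of $\mathbb E_uq-\mathbb E_0q$. Cauchy–Schwarz in $L^2(\mathbb P_0)$ gives
$$\int|\mathbb E_uq-\mathbb E_0q|\,du\le\Big\|\int s_u(\mathsf L_u-1)\,du\Big\|_{L^2(\mathbb P_0)}\le Cd^{(2-\nu)/4}\le Cn^{-6}. \tag{11}$$

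We monitor all coordinates of the queries, all products of two such coordinates, and the function $y\hat y$, where $\hat y$ is the output classifier. There are $O(n^{9/4})$ of these functions. Call one *revealing* if its means under $\mathbb P_u$ and $\mathbb P_0$ differ by more than $n^{-7/2}$.

If the sample is drawn from $\mathbb P_0$, the monitored functions are independent of $u$. By (11) and Markov's inequality, one of them is revealing with probability $O(n^{-1/4})$.

**Replacing the sample.** Fix $u$ and the learner's internal randomness. Modify the learner so that, as soon as a query would create a revealing function, that query and all later ones are replaced by zero. The event that no monitored function is revealing is determined by the modified transcript. It has the same probability for the original and modified learners.

Replace the $n$ sequences one at a time, from $\mathbb P_0$ to $\mathbb P_u$. Fix all sequences but one. As a reference, take the law of the transcript with the contribution of the remaining sequence $\mathcal X$ omitted from every answer. Including $\mathcal X$ multiplies the density by
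$$\mathcal E(s)=\exp(s\mathsf M-s^2\mathsf V/2),\qquad \mathsf M=\sum_l\langle\zeta_l,q_l(\mathcal X)\rangle,\qquad \mathsf V=\sum_l\|q_l(\mathcal X)\|^2\le Q,$$
evaluated at $s=n^{-2/5}$.

The derivatives $\mathcal E'(0)=\mathsf M$ and $\mathcal E''(0)=\mathsf M^2-\mathsf V$ are linear combinations of non-revealing functions of $\mathcal X$. The absolute values of their coefficients have expected sum $O((QP)^2)$. Furthermore,
$$\mathcal E'''(s)=\mathcal E(s)\big[(\mathsf M-s\mathsf V)^3-3\mathsf V(\mathsf M-s\mathsf V)\big].$$
Under the measure with density $\mathcal E(s)$, the variable $\mathsf M-s\mathsf V$ is a sum of $Q$ conditionally centered Gaussian increments of variance at most one. Hence $\mathbb E|\mathcal E'''(s)|\le CQ^{3/2}$.

By Taylor's theorem, the $n$ replacements change the law of the modified transcript in total variation by at most
$$Cn\big(n^{-7/2}(QP)^2+n^{-6/5}Q^{3/2}\big)=O(n^{-1/80}).$$
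So with probability $1-o(1)$, no monitored function is revealing when the sample is drawn from $\mathbb P_u$ either. Under $\mathbb P_0$, the label is independent of the keys and values, so $\mathbb E_0[y\hat y]=0$. Therefore $|\mathbb E_u[y\hat y]|\le n^{-7/2}$. ∎

*Proof of Corollary 1.* Part 2 is Theorem 3.

For part 1, query $(f,\nabla f)/(5\sqrt d)$, clipped to the unit ball. W.o.p. no training sequence is clipped, and the noise in each recovered gradient has norm at most $10\,d\,n^{-3/5}\le d^{-2}N^{-1/2}$. Theorem 2 therefore applies to $d^2$ runs of $d^4$ normalized steps.

Return the iterate with the largest observed value of $\hat F$. All iterates lie in a ball of polynomial radius. On that ball, Hoeffding's inequality and a net give $\sup|\hat F-F|=o(1)$. The returned iterate thus has $F\ge G(m_\star)-o(1)>1-\epsilon$. Since $f\le1$, its test error satisfies $\mathbb P(f\le0)\le1-F<\epsilon$. ∎
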